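# Randomly picked reference genes in differential analysis

Claude

*Autonomous unpublished manuscript*

## FWER control from a single cut-off

**Contributions.** The procedure, its assumptions and the statement of Theorem 1 are due to Desaulle, Hoffmann, Hainque and Rozenholc (2021). This note contributes a shorter proof, which needs no independence between genes, and an explicit error term.

## Abstract

Desaulle et al. (2021) detect differentially expressed genes by normalizing the data with $r$ random subsets of genes, counting the detections of each gene, and applying a step-down rule to the counts. Their main theorem bounds the family-wise error rate (FWER) by $\alpha+o_r(1)$. We prove it by comparing every count with one deterministic cut-off. If each count falls on the correct side, there is no false discovery. A union bound, the law of large numbers and the de Moivre–Laplace theorem then finish the proof. Only the marginal laws of the counts are used, so the independence of the genes can be dropped from the hypotheses.

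## 1 Introduction

A transcriptomic experiment measures expression levels only up to a scaling factor specific to each individual. The usual methods estimate these factors before testing (Anders and Huber 2010; Robinson and Oshlack 2010). Desaulle et al. (2021) instead repeat the analysis many times, each time treating a random subset of genes as reference genes. They pool the results through a variant of the step-down rule of Holm (1979).

The FWER control of this variant does not follow from Holm's theorem. That theorem, like its extensions by Romano and Wolf (2005) and Goeman and Solari (2010), needs critical values that do not increase as rejections accumulate. Here they do increase, because each declared gene makes a contaminated normalization more plausible.

The only earlier proof we know is the original one (Desaulle et al. 2021, Lemmas 1 and 2 and Appendix 9.1). It has three stages.

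1. The counts are coupled with two families of binomial variables.
2. The detectable genes are shown to rank first with probability tending to one. This uses the distributions of a maximum and a minimum of independent variables, a first-order expansion, a comparison of two binomial quantiles, and two applications of an inequality of Massart (1990).
3. Holm's correction is applied to the remaining genes.

The general scheme of first separating the true from the false hypotheses and then controlling the level also appears in van der Laan, Dudoit and Pollard (2004).

Our observation is that the ranking needs no lemma of its own. The second stage above uses a cut-off placed so far in the tail that invariant genes cross it with vanishing probability. We place the cut-off instead just below the critical value of the third stage. The event that no invariant gene crosses it costs about $\alpha$, which has to be paid in any case. Since the detectable genes lie far above the cut-off, this one event gives both the correct ranking and the stopping of the procedure. The proof of Theorem 1 therefore uses no coupling, no distribution of extremes and no exponential inequality.

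## 2 Formulation of the problem

The expressions of $m$ genes are observed in two populations. Let $\mathcal D^*\subset\{1,\dots,m\}$ be the set of *detectable* genes. In Desaulle et al. (2021), these are the genes that a test of level $\eta$ would find differentially expressed (DE) if the scaling factors were known.

As in Section 2 of that paper, **the analysis is conditional on the observed data**, so that $\mathcal D^*$ is a fixed set. How it was obtained plays no role below. Put
$$d^*:=|\mathcal D^*|,\qquad m_0:=m-d^*.$$

The genes outside $\mathcal D^*$ are called *invariant*, and the FWER is the probability that at least one of them is declared DE. This is the convention of the original proof. Remark 2 covers the variant in which some genes are neither detectable nor invariant.

We assume $m_0\ge1$, since otherwise no false discovery is possible. The original restriction $d^*<m/2$ is not needed. We fix $\alpha,\eta\in(0,1)$ and $\beta\in[0,1)$. In all limits the number $r$ of iterations tends to infinity and everything else is fixed.

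**Reading guide.** Section 3 sets the notations. Section 4.1 describes the procedure and states Theorem 1. Section 4.2 states a complement for finite $r$, on which Theorem 1 does not depend. Both proofs are in the Appendix.

## 3 Notations

Fix $1\le k\le m-1$. The *normalization subsets* $S_1,\dots,S_r$ are independent copies of a uniformly distributed $k$-element subset $S$ of $\{1,\dots,m\}$. A given gene lies outside $S$ with probability $\kappa:=1-k/m$. We call $S$ *good* if $S\cap\mathcal D^*=\emptyset$, and *wrong* otherwise.

With $\binom ak=0$ for $a<k$, define for $d\le m-1$
$$\pi^0_d:=1-\binom{m-1-d}{k}\Big/\binom{m-1}{k}\quad(d\ge0),\qquad \pi^1_d:=1-\binom{m-d}{k}\Big/\binom{m-1}{k}\quad(d\ge1),$$
and $\pi^1_0:=0$. Given $j\notin S$, the set $S$ is uniform among the $k$-element subsets of the other $m-1$ genes. It is then wrong with probability $\pi^0_{d^*}$ if $j\notin\mathcal D^*$, and with probability $\pi^1_{d^*}$ if $j\in\mathcal D^*$.

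Finally, set
$$\theta(d):=\kappa\big(\eta(1-\pi^0_d)+\pi^0_d\big),\qquad \theta_0:=\theta(d^*),\qquad \theta_1:=\kappa(1-\beta)(1-\pi^1_{d^*}).$$
The sequence $\theta(d)$ is nondecreasing, and $0<\kappa\eta\le\theta(d)\le\kappa<1$.

We write $\mathcal B(r,\theta)$ for the binomial law, $B(\,\cdot\,;r,\theta)$ for its distribution function, and $\Phi$ for the standard Gaussian distribution function.

## 4 Testing with randomly picked reference genes

### 4.1 The procedure

The data are normalized with the genes of $S$, and every gene outside $S$ is tested. Let $\mathbf 1_S(j)=1$ if $j\notin S$ and the test detects gene $j$, and $\mathbf 1_S(j)=0$ otherwise. The test may be randomized, independently at each iteration.

Our only assumption on the test is
$$P\big(\mathbf 1_S(j)=1\,\big|\,j\notin S,\ S\text{ good}\big)\ \begin{cases}\le\eta&\text{if }j\notin\mathcal D^*,\\ \ge1-\beta&\text{if }j\in\mathcal D^*.\end{cases}\tag{A}$$
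These are the rates of Table 1 in Desaulle et al. (2021). They are required there for every good subset, which implies (A) by averaging.

Let $\tau_j:=P(\mathbf 1_S(j)=1)$. Condition on $j\notin S$, and then on whether $S$ is good. The detection rate on wrong subsets lies between $0$ and $1$, so (A) gives, as in the original paper,
$$\tau_j\le\theta_0\quad\text{for }j\notin\mathcal D^*,\qquad \tau_j\ge\theta_1\quad\text{for }j\in\mathcal D^*.\tag{1}$$
Because the iterations are independent, the number of detections of gene $j$ satisfies
$$R_j:=\sum_{t=1}^r\mathbf 1_{S_t}(j)\sim\mathcal B(r,\tau_j).\tag{2}$$

**Procedure 1 (Desaulle et al. 2021).** *For $0\le d\le m-1$, put*
$$p^d_j:=1-B\big(R_j;r,\theta(d)\big).$$
*Rank the genes so that $R_{(1)}\ge\dots\ge R_{(m)}$, breaking ties arbitrarily. For every $d$, this is the order of increasing $p^d_j$. Let $\hat d$ be the smallest $d\in\{0,\dots,m-1\}$ such that*
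$$p^d_{(d+1)}\ge\frac{\alpha}{m-d},$$
*and let $\hat d=m$ if there is none. Declare the first $\hat d$ genes DE.*

**Theorem 1.** *Suppose that (A) holds and that*
$$(1-\beta)(1-\pi^1_{d^*})>\eta(1-\pi^0_{d^*})+\pi^0_{d^*},\tag{3}$$
*that is, $\theta_1>\theta_0$. Then, whatever the dependence between genes, Procedure 1 satisfies*
$$\mathrm{FWER}\le\alpha+o_r(1).$$

Condition (3) forces $\pi^0_{d^*}<1$ and $\pi^1_{d^*}<1$, so the conditional probabilities in (A) are well defined. The proof is in Appendix 5.1.

### 4.2 Rates of detection and power

The same cut-off argument also bounds the $o_r(1)$ term and the power.

**Theorem 2.** *Under the assumptions of Theorem 1, put $\varepsilon_r:=\exp\big(-r(\theta_1-\theta_0)^2/2\big)$. If $r>2\log(m/\alpha)/(\theta_1-\theta_0)^2$, then*
$$\mathrm{FWER}\le\alpha+\frac{m_0}{2\sqrt{r\theta_0(1-\theta_0)}}+d^*\varepsilon_r,$$
*and all genes of $\mathcal D^*$ are declared DE with probability at least $1-m\varepsilon_r$.*

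The proof is in Appendix 5.3. This is a quantitative form of Theorem 1. It differs from Theorem 2 of Desaulle et al. (2021), which states exponential growth of the power together with level $\alpha$ without a remainder. We make no claim about that last assertion.

## 5 Appendix

### 5.1 FWER control: proof of Theorem 1

We use two classical facts about $W\sim\mathcal B(r,\theta)$ with $\theta$ fixed (Feller 1968, Chapters VI and VII).

- **Law of large numbers:** $W/r\to\theta$ in probability.
- **De Moivre–Laplace theorem:** if $0<\theta<1$, then $P\big(W>r\theta+z\sqrt{r\theta(1-\theta)}\big)\to1-\Phi(z)$ for every real $z$.

Let $G(x):=1-B(x;r,\theta_0)$. This function is nonincreasing, and $p_j^{d^*}=G(R_j)$.

**A false discovery requires a misplaced gene.** Let $c$ be any number with $G(c)\ge\alpha/m_0$. Call gene $j$ *misplaced* if $j\in\mathcal D^*$ and $R_j\le c$, or if $j\notin\mathcal D^*$ and $R_j>c$.

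If no gene is misplaced, then $\mathcal D^*$ fills the first $d^*$ ranks and
$$p^{d^*}_{(d^*+1)}=G\big(R_{(d^*+1)}\big)\ge G(c)\ge\frac{\alpha}{m-d^*}.$$
Hence $\hat d\le d^*$, and only genes of $\mathcal D^*$ are declared. By the union bound,
$$\mathrm{FWER}\le\sum_{j=1}^mP(j\text{ is misplaced}).\tag{4}$$

**Choice of the cut-off.** Fix $\alpha'\in(\alpha,1)$, define $z$ by $1-\Phi(z)=\alpha'/m_0$, and take
$$c=c_r:=r\theta_0+z\sqrt{r\theta_0(1-\theta_0)}.$$
By the de Moivre–Laplace theorem, $G(c_r)\to\alpha'/m_0>\alpha/m_0$. So (4) applies for all large $r$. Its terms are of two kinds.

- If $\tau_j\ne\theta_0$, then (2) and the law of large numbers give $(R_j-c_r)/r\to\tau_j-\theta_0$ in probability. By (1) and (3), this limit is positive for $j\in\mathcal D^*$ and negative for $j\notin\mathcal D^*$. The term tends to $0$.
- If $\tau_j=\theta_0$, then $j\notin\mathcal D^*$ by (1) and (3). By (2) the term equals $G(c_r)$, which tends to $\alpha'/m_0$.

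At most $m_0$ terms are of the second kind, so $\limsup_r\mathrm{FWER}\le\alpha'$. Letting $\alpha'\downarrow\alpha$ proves the theorem. $\square$

### 5.2 Remarks on the proof

**Remark 1 (the role of $\alpha'$).** The quantity $p^{d^*}_j$ is a *strict* upper tail, so it is not an exactly valid $p$-value. For instance, it equals $0$ when $R_j=r$. The last stage of the original proof passes over this point. The margin $\alpha'>\alpha$ absorbs it, and it is the source of the $r^{-1/2}$ term in Theorem 2.

**Remark 2 (genes that are neither detectable nor invariant).** One may assume the first bound of (A) only on a nonempty set $\mathcal N$ of truly invariant genes, and count only discoveries in $\mathcal N$ as false. Theorem 1 still holds, with no assumption on the genes outside $\mathcal N\cup\mathcal D^*$.

Indeed, (3) gives $1-\beta>\eta$, so $\mathcal N$ and $\mathcal D^*$ are disjoint. In (1) and in the proof, replace $m_0$ by $|\mathcal N|$ and "$j\notin\mathcal D^*$" by "$j\in\mathcal N$", and sum in (4) over $\mathcal N\cup\mathcal D^*$ only. If no gene is misplaced, the best-ranked gene $j$ of $\mathcal N$ has rank $d+1$ with $d^*\le d\le m-|\mathcal N|$. We have $\theta(d)\ge\theta_0$, and binomial upper tails are nondecreasing in the success probability. Therefore
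$$p^d_j\ge G(R_j)\ge G(c)\ge\frac{\alpha}{|\mathcal N|}\ge\frac{\alpha}{m-d}.$$
Thus $\hat d\le d$, and no gene of $\mathcal N$ is declared. The rest of the proof is unchanged.

### 5.3 Proof of Theorem 2

Besides the monotonicity of binomial tails just recalled, we use two bounds for $W\sim\mathcal B(r,\theta)$.

- For $t>0$, each of $P(W\ge r\theta+rt)$ and $P(W\le r\theta-rt)$ is at most $e^{-2rt^2}$ (Hoeffding 1963, Theorem 1).
- If $0<\theta<1$, then $P(W=x)\le1\big/\big(2\sqrt{r\theta(1-\theta)}\big)$ for every $x$. Baillon, Cominetti and Vaisman (2016) prove this with a constant of about $0.4688$ in place of $1/2$.

Put $h:=r(\theta_0+\theta_1)/2$. The first bound, with $t=(\theta_1-\theta_0)/2$, gives
$$P(W>h)\le\varepsilon_r\ \text{ if }\theta\le\theta_0,\qquad P(W\le h)\le\varepsilon_r\ \text{ if }\theta\ge\theta_1.\tag{5}$$
The condition on $r$ says that $\varepsilon_r<\alpha/m$.

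**Control of the level.** Let $c$ be the largest integer with $G(c)\ge\alpha/m_0$. It exists because $G(-1)=1$ and $G(r)=0$. Since $G(h)\le\varepsilon_r<\alpha/m_0$, we have $c<h$. By (1), (2) and (5), each gene of $\mathcal D^*$ is therefore misplaced with probability at most $\varepsilon_r$. For $j\notin\mathcal D^*$,
$$P(R_j>c)\le G(c)\le G(c+1)+\frac1{2\sqrt{r\theta_0(1-\theta_0)}}<\frac{\alpha}{m_0}+\frac1{2\sqrt{r\theta_0(1-\theta_0)}}.$$
Summing these bounds in (4) gives the first assertion.

**Control of the power.** By (1), (2), (5) and the union bound, $\mathcal D^*=\{j:R_j>h\}$ with probability at least $1-m\varepsilon_r$. On this event, every $d<d^*$ satisfies $R_{(d+1)}>h$ and $\theta(d)\le\theta_0$. Then (5) yields
$$p^d_{(d+1)}\le\varepsilon_r<\frac{\alpha}{m-d}.$$
Hence $\hat d\ge d^*$. As $\mathcal D^*$ fills the first $d^*$ ranks, all its genes are declared. $\square$

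## References

Anders, Simon, and Wolfgang Huber. 2010. "Differential Expression Analysis for Sequence Count Data." *Genome Biology* 11: R106.

Baillon, Jean-Bernard, Roberto Cominetti, and José Vaisman. 2016. "A Sharp Uniform Bound for the Distribution of Sums of Bernoulli Trials." *Combinatorics, Probability and Computing* 25 (3): 352–61. arXiv:0806.2350.

Desaulle, Dorota, Céline Hoffmann, Bernard Hainque, and Yves Rozenholc. 2021. "Differential Analysis in Transcriptomic: The Strength of Randomly Picking 'Reference' Genes." arXiv:2103.09872.

Feller, William. 1968. *An Introduction to Probability Theory and Its Applications*. Vol. 1, 3rd ed. New York: Wiley.

Goeman, Jelle J., and Aldo Solari. 2010. "The Sequential Rejection Principle of Familywise Error Control." *The Annals of Statistics* 38 (6): 3782–3810.

Hoeffding, Wassily. 1963. "Probability Inequalities for Sums of Bounded Random Variables." *Journal of the American Statistical Association* 58 (301): 13–30.

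Holm, Sture. 1979. "A Simple Sequentially Rejective Multiple Test Procedure." *Scandinavian Journal of Statistics* 6 (2): 65–70.

Massart, Pascal. 1990. "The Tight Constant in the Dvoretzky–Kiefer–Wolfowitz Inequality." *The Annals of Probability* 18 (3): 1269–83.

Robinson, Mark D., and Alicia Oshlack. 2010. "A Scaling Normalization Method for Differential Expression Analysis of RNA-Seq Data." *Genome Biology* 11: R25.

Romano, Joseph P., and Michael Wolf. 2005. "Exact and Approximate Stepdown Methods for Multiple Hypothesis Testing." *Journal of the American Statistical Association* 100 (469): 94–108.

van der Laan, Mark J., Sandrine Dudoit, and Katherine S. Pollard. 2004. "Multiple Testing. Part II. Step-Down Procedures for Control of the Family-Wise Error Rate." *Statistical Applications in Genetics and Molecular Biology* 3 (1): Article 14.
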